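# A four-point proof of the Lasry-Lions regularization theorem for arbitrary functions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let $f:X\to\mathbb R\cup\{+\infty\}$ be a proper function on a real Hilbert space such that $f\ge-\frac c2(1+\|\cdot\|^2)$. Attouch and Azé proved that, for $0<\mu<\lambda<1/c$, its Lasry-Lions regularization has a $\max(1/\mu,1/(\lambda-\mu))$-Lipschitz gradient, and tends from below to the lower semicontinuous hull of $f$ as $\lambda\to0$. We give a short self-contained proof. The regularity follows from one inequality between the values of the regularized function at the vertices of a parallelogram, read directly from the definition. Proximal points, conjugates and subgradients are not needed, nor is the theorem that a continuous, weakly convex and weakly concave function is $C^{1,1}$.

*Key words:* Hilbert spaces, Lasry-Lions regularization, Moreau-Yosida approximation, mixed differences.

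RÉSUMÉ. — Nous donnons une démonstration courte et autonome du théorème d'Attouch et Azé sur la régularisée de Lasry-Lions d'une fonction propre, quadratiquement minorée, sur un espace de Hilbert. La régularité $C^{1,1}$, avec la constante optimale, découle d'une seule inégalité portant sur les quatre sommets d'un parallélogramme.

*Classification A.M.S.:* 41 A 65, 49 J 52, 65 K 10.

## 1. PRELIMINARIES

Smoothing a function on an infinite dimensional space calls for a substitute for integral convolution. For convex lower semicontinuous functions on a Hilbert space, J.-J. Moreau [8] showed that inf-convolution with the square of the norm provides one. J.-M. Lasry and P.-L. Lions [7] reached bounded uniformly continuous functions by following the inf-convolution with a sup-convolution. H. Attouch and D. Azé ([1], Theorems 4.1 and 4.2) then proved that the same formula regularizes and approximates every proper, quadratically minorized function. Their result is the subject of this note. For related results in Banach spaces, see T. Strömberg [11] and, for Lipschitz functions, M. Johanis [5].

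The proofs known to us follow one of two routes. The first reduces the problem, by Legendre-Fenchel calculus, to Moreau's theory of the proximal mapping (see [1] and, in finite dimensions, [10], Proposition II.3). The second shows that the regularized function is both weakly convex and weakly concave, and then proves or quotes a separate theorem by which such a function, if continuous, is $C^{1,1}$. It goes back to [7], and P. Bernard [3] gives a concise account of it for bounded functions, with a constant which is not optimal. That separate theorem is proved with its optimal constant by J.-B. Hiriart-Urruty and Ph. Plazanet [4]. Its elementary proofs ([6], Theorem 3.1; see also [12], Lemma 2.1) construct the derivative, establish a two-sided Taylor estimate, and compare two Taylor expansions at auxiliary points.

Our observation is that the computation which gives weak concavity can be carried out on a parallelogram instead of a segment. It remains a few lines long, and it now yields the optimal Lipschitz estimate, as a bound on finite differences, before any derivative has been introduced. The separate theorem is thus no longer needed: one only has to divide by $t$ and let $t$ go to $0$. No infimum or supremum has to be attained.

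Testing a supremum at convex combinations of two given points is a classical device (see [3], Lemma 1, and [1], Proposition 5.5). So is obtaining directional derivatives from convexity (see [12], Lemma 2.4). Proposition 1.1 and the approximation argument are also standard (see [1], Sections 1, 3 and 4, and [9], Example 1.46). What we have not met elsewhere is inequality (4) below, and the proof of the theorem through it.

Section 2 treats the sup-convolution of a function which is concave up to a square, and section 3 deduces the general case. None of the papers just cited is used in the proofs. We rely only on elementary facts about convex functions of one real variable, the mean value theorem, and the identification of $X$ with its dual.

Throughout, $X$ is a real Hilbert space. For an extended real-valued function $f$ on $X$ and $\lambda,\mu>0$, we write
$$f_\lambda(y)=\inf_{w\in X}\Big(f(w)+\frac{\|w-y\|^2}{2\lambda}\Big),\qquad f^\mu(x)=\sup_{y\in X}\Big(f(y)-\frac{\|y-x\|^2}{2\mu}\Big).$$
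A real-valued function $F$ is *$\gamma$-weakly convex* if $F+\frac\gamma2\|\cdot\|^2$ is convex, and *$\gamma$-weakly concave* if $-F$ is $\gamma$-weakly convex. Given $0<\mu<\lambda$, we set
$$\nu=\lambda-\mu,\qquad L=\max\Big(\frac1\mu,\frac1\nu\Big).$$
For all $p,q\in X$,
$$\frac{\|p+q\|^2}{\lambda}\le\frac{\|p\|^2}{\mu}+\frac{\|q\|^2}{\nu},\tag{1}$$
since the two sides differ by $\|\nu p-\mu q\|^2/(\lambda\mu\nu)$. We agree that $1/0=+\infty$.

PROPOSITION 1.1. — *Let $f:X\to\mathbb R\cup\{+\infty\}$ satisfy $f\not\equiv+\infty$ and $f\ge-\frac c2(1+\|\cdot\|^2)$, where $c\ge0$. Let $0<\mu<\lambda<1/c$. Then*

*a) $f_\lambda$ is finite and $\lambda^{-1}$-weakly concave;*

*b) $f_\lambda\le(f_\lambda)^\mu\le f$, and $(f_\lambda)^\mu$ is majorized on bounded sets.*

*Proof.* — a) The infimum defining $f_\lambda(y)$ is finite, because $1/\lambda>c$ and $f\not\equiv+\infty$. Expanding the square shows that $f_\lambda-\|\cdot\|^2/(2\lambda)$ is an infimum of affine functions.

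b) The choice $y=x$ gives $f_\lambda\le(f_\lambda)^\mu$. By (1) with $p=x-y$ and $q=w-x$,
$$f_\lambda(y)-\frac{\|y-x\|^2}{2\mu}\le f(w)+\frac{\|w-y\|^2}{2\lambda}-\frac{\|y-x\|^2}{2\mu}\le f(w)+\frac{\|w-x\|^2}{2\nu}.$$
Hence $(f_\lambda)^\mu(x)\le f(w)+\|w-x\|^2/(2\nu)$ for all $x,w$. Take first $w=x$, and then a fixed $w$ at which $f$ is finite. ■

## 2. THE CONCAVE UP TO A SQUARE CASE

In this section $0<\mu<\lambda$, the function $\varphi:X\to\mathbb R$ is $\lambda^{-1}$-weakly concave, and $h=\varphi^\mu$ is assumed to be majorized on bounded sets. Since $h\ge\varphi$, it is finite.

The *mixed difference* of a function $F:X\to\mathbb R$ is
$$\Delta_{a,b}F(x)=F(x+a+b)-F(x+a)-F(x+b)+F(x).$$
We shall use two facts about it. First,
$$\Delta_{a,b}\big(\tfrac12\|\cdot\|^2\big)(x)=\langle a,b\rangle.\tag{2}$$
Secondly, for $y,e\in X$ and $s,t>0$,
$$\Delta_{se,te}\,\varphi(y)\le st\,\frac{\|e\|^2}{\lambda}.\tag{3}$$
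Indeed, $y+se$ and $y+te$ are convex combinations of $y$ and $y+(s+t)e$ with the weights exchanged. Adding the two corresponding concavity inequalities for $\varphi-\|\cdot\|^2/(2\lambda)$ and using (2) gives (3).

The next proof pairs a parallelogram in the variable $x$ with a flat parallelogram in the variable $y$, to which (3) applies.

PROPOSITION 2.1. — Four-point inequality: *For all $x,u,v\in X$ and $s,t>0$,*
$$\Delta_{su,tv}\,h(x)\le st\Big(\frac{\|u+v\|^2}{4\nu}+\frac{\|u-v\|^2}{4\mu}\Big).\tag{4}$$
*Consequently, for all $x,a,b\in X$,*
$$|\Delta_{a,b}\,h(x)|\le L\,\|a\|\,\|b\|.\tag{5}$$

*Proof.* — Put $\Phi(x,y)=\varphi(y)-\|y-x\|^2/(2\mu)$, so that $h(x)=\sup_y\Phi(x,y)$, and let $x'=x+su+tv$. Take any $y,y'\in X$ and write $y'=y+(s+t)e$. We apply (3) to $\varphi$, and (2) to the quadratic term, at the point $y-x$ with increments $s(e-u)$ and $t(e-v)$. This gives
$$\Phi(x,y)+\Phi(x',y')\le\Phi(x+su,y+se)+\Phi(x+tv,y+te)+st\,R,$$
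where
$$R=\frac{\|e\|^2}{\lambda}-\frac{\langle e-u,e-v\rangle}{\mu}.$$
With $m=(u+v)/2$ and $n=(u-v)/2$, one has $\langle e-u,e-v\rangle=\|e-m\|^2-\|n\|^2$. So (1), with $p=e-m$ and $q=m$, yields $R\le\|m\|^2/\nu+\|n\|^2/\mu$. Therefore
$$\Phi(x,y)+\Phi(x',y')\le h(x+su)+h(x+tv)+st\Big(\frac{\|m\|^2}{\nu}+\frac{\|n\|^2}{\mu}\Big),$$
and the supremum over $y$ and $y'$ gives (4).

For (5) we may assume $a,b\ne0$. Write $a=su$ and $b=tv$ with unit vectors $u,v$. Then $\|m\|^2+\|n\|^2=1$, so that $\Delta_{a,b}h(x)\le L\|a\|\|b\|$. The same bound holds for $-\Delta_{a,b}h(x)=\Delta_{-a,b}h(x+a)$. ■

THEOREM 2.2. — *Under the assumptions of this section, $h$ is Fréchet differentiable and its gradient is $L$-Lipschitz continuous. Moreover $h$ is $\mu^{-1}$-weakly convex and $\nu^{-1}$-weakly concave.*

*Proof.* — The function $h+\|\cdot\|^2/(2\mu)$ is a supremum of affine functions, hence convex. It follows that $t\mapsto h(x+tb)+t^2\|b\|^2/(2\mu)$ is convex on $\mathbb R$, so its right derivative at $0$,
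$$\ell_x(b)=\lim_{t\downarrow0}\frac{h(x+tb)-h(x)}{t},$$
exists, is finite, and is at most $h(x+b)-h(x)+\|b\|^2/(2\mu)$. In particular $\ell_x$ is majorized on the unit ball.

Apply (5) to the pairs $(ta,tb)$ and $(a,tb)$, divide by $t$, and let $t\downarrow0$. We obtain respectively
$$\ell_x(a+b)=\ell_x(a)+\ell_x(b),\qquad|\ell_{x+a}(b)-\ell_x(b)|\le L\|a\|\|b\|.$$
By the first relation the positively homogeneous function $\ell_x$ is linear, and it is continuous since it is majorized on the unit ball. By the second, $x\mapsto\ell_x$ is $L$-Lipschitz. The function $t\mapsto h(x+tb)$ has derivative $\ell_{x+tb}(b)$, so the mean value theorem gives $|h(x+b)-h(x)-\ell_x(b)|\le L\|b\|^2$. Thus $\ell_x$ is the Fréchet derivative of $h$ at $x$.

Finally, by (2), inequality (4) with $u=v$ and $s=t=1$ says that $h-\|\cdot\|^2/(2\nu)$ is midpoint concave. Being continuous, this function is concave. ■

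*Remark 2.3.* — Set $q=Dh(x+u)-Dh(x)$. Taking $s=1$ and $t\downarrow0$ in (4), and optimizing in $v$, one finds $\langle u+\mu q,u-\nu q\rangle\ge0$. This is the cocoercivity inequality of J.-B. Baillon and G. Haddad [2] for the convex function $h+\|\cdot\|^2/(2\mu)$. So (4) can be viewed as a finite difference form of cocoercivity, which can be checked before one knows that a gradient exists.

## 3. THE GENERAL CASE

Let $f:X\to\mathbb R\cup\{+\infty\}$ and $g:X\to\mathbb R\cup\{-\infty\}$ satisfy, for some $c,d\ge0$,
$$f\not\equiv+\infty,\quad f\ge-\frac c2(1+\|\cdot\|^2),\qquad g\not\equiv-\infty,\quad g\le\frac d2(1+\|\cdot\|^2).\tag{6}$$
No semicontinuity is assumed. The two excluded constant functions have infinite regularizations, and are tacitly excluded in Theorem 4.1 of [1] as well. Since $(g^\lambda)_\mu=-((-g)_\lambda)^\mu$, each assertion on $g$ below follows from the corresponding assertion on $f$.

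THEOREM 3.1. — Regularization ([1], Theorem 4.1): *Assume (6). If $0<\mu<\lambda<1/c$, then $(f_\lambda)^\mu$ is finite and Fréchet differentiable, and its gradient is Lipschitz continuous with constant*
$$\max\Big(\frac1\mu,\frac1{\lambda-\mu}\Big).$$
*It is $\mu^{-1}$-weakly convex and $(\lambda-\mu)^{-1}$-weakly concave, and $(f_\lambda)^\mu\le f$.*

*If $0<\mu<\lambda<1/d$, then $(g^\lambda)_\mu$ has the same properties, with convexity and concavity exchanged and with $(g^\lambda)_\mu\ge g$.*

*Proof.* — By Proposition 1.1, Theorem 2.2 applies to $\varphi=f_\lambda$, and $(f_\lambda)^\mu\le f$. ■

We denote by $\underline{\mathrm{cl}}\,f$ the greatest lower semicontinuous minorant of $f$, and by $\overline{\mathrm{cl}}\,g$ the least upper semicontinuous majorant of $g$.

THEOREM 3.2. — Approximation ([1], Theorem 4.2): *Assume (6). For every $x\in X$,*
$$\lim_{\lambda\to0,\ 0<\mu<\lambda}(f_\lambda)^\mu(x)=\underline{\mathrm{cl}}\,f(x),\qquad\lim_{\lambda\to0,\ 0<\mu<\lambda}(g^\lambda)_\mu(x)=\overline{\mathrm{cl}}\,g(x).$$

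*Proof.* — For $0<\mu<\lambda<1/c$, the function $(f_\lambda)^\mu$ is a continuous minorant of $f$, whence $(f_\lambda)^\mu\le\underline{\mathrm{cl}}\,f$.

Let $r<\underline{\mathrm{cl}}\,f(x)$ be a real number. Then $f\ge r$ on a ball with center $x$ and positive radius. Outside this ball we use the bound $f(w)\ge-\frac c2(1+2\|x\|^2)-c\|w-x\|^2$. Together these provide $C>0$ such that
$$f(w)\ge r-C\|w-x\|^2\quad\text{for all }w\in X.$$
As soon as $\lambda\le1/(2C)$, we get $(f_\lambda)^\mu(x)\ge f_\lambda(x)\ge r$. ■

*Example 3.3.* — The constants above cannot be improved, as a planar variant of Example II.5 of [10] shows. Let $f$ be the indicator function of $\{(0,1),(0,-1)\}\subset\mathbb R^2$, so that $f_\lambda(y)=(y_1^2+(|y_2|-1)^2)/(2\lambda)$. For $|x_2|\le\mu/\lambda$, the supremum defining $(f_\lambda)^\mu(x)$ is reached at $y=(\lambda x_1/\nu,0)$, and
$$(f_\lambda)^\mu(x)=\frac{x_1^2}{2\nu}-\frac{x_2^2}{2\mu}+\frac1{2\lambda}.$$
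Both $1/\mu$ and $1/\nu$ therefore occur. Moreover (4) is an equality for $u=(\alpha,\beta)$ and $v=(\alpha,-\beta)$, whenever the parallelogram lies in this strip.

## REFERENCES

[1] H. ATTOUCH and D. AZÉ, Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry-Lions method, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, Vol. **10**, 1993, pp. 289-312.

[2] J.-B. BAILLON and G. HADDAD, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, Vol. **26**, 1977, pp. 137-150.

[3] P. BERNARD, Lasry-Lions regularization and a lemma of Ilmanen, *Rend. Sem. Mat. Univ. Padova*, Vol. **124**, 2010, pp. 221-229 (numbering as in arXiv:1001.3129).

[4] J.-B. HIRIART-URRUTY and Ph. PLAZANET, Moreau's decomposition theorem revisited, *Analyse non linéaire*, H. ATTOUCH, J.-P. AUBIN, F. H. CLARKE and I. EKELAND Eds., Gauthier-Villars, Paris, 1989.

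[5] M. JOHANIS, A note on $C^{1,\alpha}$-smooth approximation of Lipschitz functions, preprint, Charles University, Prague.

[6] V. KRYŠTOF and L. ZAJÍČEK, Functions on a convex set which are both $\omega$-semiconvex and $\omega$-semiconcave, *J. Convex Anal.*, Vol. **29**, 2022, pp. 837-856 (numbering as in arXiv:2103.00524).

[7] J.-M. LASRY and P.-L. LIONS, A remark on regularization in Hilbert spaces, *Israel J. Math.*, Vol. **55**, 1986, pp. 257-266.

[8] J.-J. MOREAU, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, Vol. **93**, 1965, pp. 273-299.

[9] R. T. ROCKAFELLAR and R. J.-B. WETS, *Variational Analysis*, Springer, Berlin, 1998.

[10] M. SIMÕES, A. THEMELIS and P. PATRINOS, Lasry-Lions envelopes and nonconvex optimization: a homotopy approach, arXiv:2103.08533, 2021.

[11] T. STRÖMBERG, On regularization in Banach spaces, *Ark. Mat.*, Vol. **34**, 1996, pp. 383-406.

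[12] D. WACHSMUTH and G. WACHSMUTH, A simple proof of the Baillon-Haddad theorem on open subsets of Hilbert spaces, arXiv:2204.00282, 2022.
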